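# Limits of Primal Convergence in Price and Resource Decomposition Methods for Separable Convex Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies decomposition methods that learn about the objective functions only by solving subproblems in which resource use is priced, penalized or bounded. We show that no such method, deterministic or randomized, makes its primal sequence converge to a solution on every smooth separable convex problem. If a method always approaches the solution set, then on some problem with nonunique solutions every solution is a limit point of its iterates. This holds with two subsystems, one linear coupling constraint and a known quadratic growth constant, even if finitely many proximal subproblems are allowed. On a class of such problems with Lipschitz gradients, the least worst-case path length over $k$ steps is of order $\log k$ under a sufficiently slow linear accuracy guarantee, and of order $\log^*k$ under a polynomial one. With proximal subproblems it is bounded.

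**Keywords:** Convex programming, separable problems, decomposition, method of multipliers, primal recovery, lower bounds.

## 1. Introduction

Convergence theorems for dual decomposition methods usually say more about the multipliers than about the primal variables. The multipliers converge, whereas the primal sequence is only shown to approach the solution set.

Our aim is to show that this asymmetry cannot be removed for the problem

$$\begin{aligned}\text{(P)}\quad\text{minimize}\quad&\sum_{j=1}^n f_j(x_j)\\ \text{subject to}\quad&\sum_{j=1}^n c_j(x_j)\le0,\qquad x_j\in X_j\subset R^{d_j},\quad j=1,\dots,n.\end{aligned}$$

Here $f_j:R^{d_j}\to R$ and the components $c_{ij}$ of $c_j:R^{d_j}\to R^m$ are convex, and the sets $X_j$ are nonempty, closed and convex. We call $c_j(x_j)$ the resource use of subsystem $j$. We write $X=X_1\times\dots\times X_n$, denote the optimal value by $f^*$ and the solution set by $X^*$, and put

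$$L(x,y)=\sum_{j=1}^n\{f_j(x_j)+\langle y,c_j(x_j)\rangle\}.$$

The dual problem (D) is to maximize $\inf_{x\in X}L(x,y)$ over $y\ge0$.

Fukushima [5] applied the alternating direction method of multipliers to (D). He proved that, if (D) has a solution and $X^*$ is nonempty and bounded, then the primal sequence is bounded and its limit points solve (P). Conclusions of the same form are known for the method of multipliers [13] and for ergodic primal recovery in dual subgradient schemes [8]. For conic programs with quadratic growth, Liao, Ding and Zheng [10] show that the method of multipliers reduces the distance to $X^*$ at a linear rate.

A different approach adds a proximal term in $x_j$ to each subproblem. Spingarn's method [14] does so, and its whole primal sequence converges. Section 4 of [5] observes that this term, together with a normalization of the multipliers, is all that separates the two algorithms. It is natural to ask whether the coordinator could achieve the same effect while keeping the subproblems of [5], for example by adapting the penalties, averaging past solutions or randomizing.

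The closest negative results concern individual algorithms. Bolte and Pauwels [3] give smooth convex examples of nonconvergence for block coordinate descent, mirror descent and central paths. Bolte, Combettes and Pauwels [2] do so for the Frank–Wolfe method with its standard step sizes, and stress that such examples should not rest on adversarial tie-breaking. Tao [15] treats variable-smoothing splitting methods. Chen, Sun and Toh [4] exhibit a different difficulty, namely alternating direction subproblems without solutions. Such examples leave open whether another algorithm using the same subproblems would converge, and we know of no earlier result that excludes all of them.

In this paper we exclude all of them (Theorem 4.1), by a problem on which every subproblem encountered has a unique solution. The limit point conclusion of [5] is therefore the best possible for any method built from its subproblems. We then determine, on a class of problems with Lipschitz gradients, the order of the distance that the iterates must travel (Theorem 4.2). The first result holds in every non-quasianalytic Denjoy–Carleman class, and a classical stability argument shows that this restriction is exact (Proposition 5.1). The information model follows Nemirovsky and Yudin [11]. The idea of forcing infinitely many changes of mind goes back to Gold [6].

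## 2. Preliminaries

In this section, we specify the methods considered and recall some facts on classes of smooth functions.

A *subproblem* for subsystem $j$ has the form

$$\text{minimize}\quad f_j(x_j)+\psi(x_j)\quad\text{subject to}\quad x_j\in X_j,\tag{2.1}$$

where $\psi:R^{d_j}\to(-\infty,+\infty]$ is closed and convex, and the minimum is finite and attained. Its *answer* is the minimizer of least norm, together with the value of $f_j$ there and the gradient if it exists. We call (2.1) a *resource subproblem* if $\psi$ depends on $x_j$ only through $c_j(x_j)$. Prices, quotas and augmented Lagrangian penalties give resource subproblems. A proximal term $\|x_j-w\|^2$ generally does not. Neither does the indicator function of a point, which amounts to evaluating $f_j$ there.

A *method* knows the $X_j$ and $c_j$, but not the $f_j$. At step $k$ it chooses a subproblem, receives the answer, and outputs a point $x^{(k)}$. Choices and outputs may depend arbitrarily on the answers received and on a random seed. We assume only that, for each fixed problem, the answers, the outputs and the types of the subproblems are random variables. A *resource method* uses resource subproblems only.

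Dual subgradient and bundle methods with any averaging rule are resource methods, as is Dantzig–Wolfe decomposition [9]. So is the algorithm of [5], which for a constant $r>0$ reads

$$\begin{aligned}y^{(k+1)}&=\frac1n\sum_{j=1}^n\Big(z_j^{(k)}-\frac1r p_j^{(k)}\Big),\\ x_j^{(k+1)}&\in\arg\min_{x_j\in X_j}\Big\{f_j(x_j)+\frac r2\|Z_j^{(k)}(x_j)\|^2\Big\},\\ z_j^{(k+1)}&=Z_j^{(k)}(x_j^{(k+1)}),\qquad p_j^{(k+1)}=p_j^{(k)}+r(y^{(k+1)}-z_j^{(k+1)}),\end{aligned}\tag{2.2}$$

where $Z_j^{(k)}(x_j)=[y^{(k+1)}+(p_j^{(k)}+c_j(x_j))/r]_+$. One iteration of (2.2) counts as $n$ steps.

Let $M_0=1,M_1,M_2,\dots$ be positive numbers with $M_{i+1}/M_i$ nondecreasing. The *Denjoy–Carleman class* $\mathcal C_M$ consists of the $C^\infty$ functions that satisfy a bound $|\partial^\alpha f|\le AB^{|\alpha|}M_{|\alpha|}$ on each compact set. It is an algebra containing the polynomials. The class is *quasianalytic* if $\sum_iM_i/M_{i+1}=\infty$. In that case a function of one variable in $\mathcal C_M$ that vanishes on an interval vanishes identically [7, Section 1.3]. The analytic class $M_i=i!$ is quasianalytic, while the Gevrey classes $M_i=(i!)^\gamma$, $\gamma>1$, are not.

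We also use [7, Theorem 1.3.5]. If $h_0\ge h_1\ge\dots>0$ is summable, there is a smooth function $g\ge0$ with integral one, support in $[0,\sum h_i]$ and $|g^{(i)}|\le2^i/(h_0\cdots h_i)$. When $\mathcal C_M$ is not quasianalytic, take $h_0$ small and $h_i=\min\{h_0,2M_{i-1}/M_i\}$. This gives mollifiers with arbitrarily small support such that

$$|g^{(i)}|\le A_gM_i,\qquad i=0,1,\dots.\tag{2.3}$$

Their products give mollifiers of class $\mathcal C_M$ in several variables.

## 3. Construction

In this section, we construct the difficult problems and examine what subproblems reveal about them. Let $K$ be a compact convex subset of the unit ball of a Euclidean space, with more than one point. The problems have the form

$$\begin{aligned}\text{minimize}\quad&f_1(t,u,v)+f_2(s)\\ \text{subject to}\quad&t-s\le0,\\&(t,u,v)\in X_1=[-1,1]\times K\times[-1,1],\qquad s\in X_2=[-1,1].\end{aligned}\tag{3.1}$$

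The optimal resource level $\tau$ and its price $\eta$ will be hidden, so that they can be approximated but almost never found exactly. At each scale of $|t-\tau|$, subsystem 1 prefers one point $u\in K$. The solution set can be tilted about that point without changing the answers to resource subproblems, so a method can vouch only for the part of the solution set that it currently sees.

Put $\delta_\ell=4^{-\ell}$ and $\kappa=10^{-3}$. Throughout the section we use functions $\beta_\ell$, $\ell\ge1$, and positive numbers $\varepsilon_\ell$, $\ell\ge0$, subject to the following conditions.

**Assumption.** Each $\beta_\ell:R\to[0,1]$ is $C^\infty$, equals one on $[-\delta_\ell/2,\delta_\ell/2]$, and vanishes outside $[-\delta_\ell,\delta_\ell]$. For $\ell\ge0$ and positive $i\in\{\ell,\ell+1\}$,

$$\varepsilon_{\ell+1}\le\varepsilon_\ell/4,\qquad\varepsilon_\ell\le\kappa\delta_\ell,\qquad\varepsilon_\ell|\beta_i'|\le\kappa,\qquad\varepsilon_\ell\delta_\ell|\beta_i''|\le\kappa.\tag{3.2}$$

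A problem is specified by *digits* $\omega_\ell=(\xi_\ell,\zeta_\ell)\in\{0,1\}^2$, $\ell\ge1$, and *labels* $a_\ell\in K$, $\ell\ge0$. Define

$$\tau_\ell=\sum_{i=1}^\ell\varepsilon_i\xi_i,\qquad\tau=\sum_{i=1}^\infty\varepsilon_i\xi_i,\qquad\eta=1+\sum_{i=1}^\infty\varepsilon_i\zeta_i.$$

For $\ell\ge1$, let $I_\ell=[\tau_\ell-\delta_\ell,\tau_\ell+\delta_\ell]$ and $\chi_\ell(t)=\beta_\ell(t-\tau_\ell)$. Let $I_0=R$, $\chi_0=1$ and $\rho_\ell=\chi_\ell-\chi_{\ell+1}$.

The intervals $I_\ell$ decrease to $\{\tau\}$, and $\chi_\ell=1$ on a neighborhood of $I_{\ell+1}$. Hence $\chi_\ell'$ is supported in $I_\ell\setminus I_{\ell+1}$, and $\rho_\ell$ is supported in $I_\ell\setminus I_{\ell+2}$. The $\rho_\ell$ form a partition of unity on $R\setminus\{\tau\}$, and each point lies in at most two of their supports.

We set

$$\begin{aligned}\phi(t)&=\tfrac12t^2-t-\sum_{\ell\ge1}\varepsilon_\ell(\zeta_\ell+\xi_\ell)(t-\tau_\ell)\chi_\ell(t),\\ f_2(s)&=\tfrac12s^2+s+\sum_{\ell\ge1}\varepsilon_\ell(\zeta_\ell-\xi_\ell)(s-\tau_\ell)\chi_\ell(s),\\ W(t,u)&=\sum_{\ell\ge0}\varepsilon_\ell^2\rho_\ell(t)^2\|u-a_\ell\|^2,\\ f_1(t,u,v)&=\phi(t)+W(t,u)+\tfrac12(v-T(t,u))^2.\end{aligned}\tag{3.3}$$

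The problem with $T=0$ is denoted by $\mathrm P(\omega,a)$. If $N\ge1$ and $a_\ell=b$ for all $\ell\ge N-1$, we also admit

$$T(t,u)=\varepsilon_N^2\chi_N(t)\langle e,u-b\rangle,\tag{3.4}$$

where $e$ is a coordinate unit vector. The resulting problem is a *tilt of $\mathrm P(\omega,a)$ at level $N$*. Our *family* consists of all the problems $\mathrm P(\omega,a)$ and all their tilts.

For now $f_1$ is defined on the ball $\Omega$ of radius 4 about the origin. It will be extended below.

**Lemma 3.1** *For every problem in the family, $f_1$ on $\Omega$ and $f_2$ on $R$ are convex and have 3-Lipschitz gradients. Their Hessians are positive definite where $t\ne\tau$ and $s\ne\tau$, respectively. The number $\eta\in[1,2]$ is a Lagrange multiplier, and*

$$X^*=\{(\tau,u,T(\tau,u),\tau)\mid u\in K\},\tag{3.5}$$

$$L(x,\eta)-f^*\ge\tfrac15\operatorname{dist}(x,X^*)^2,\qquad x\in X.\tag{3.6}$$

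**Proof.** By (3.2), the $\ell$th term of each series and its gradient are $O(\delta_\ell)$. The functions are therefore continuously differentiable, and termwise differentiation gives

$$\phi'(\tau)=-\eta,\qquad f_2'(\tau)=\eta,\qquad W(\tau,u)=0,\qquad\nabla W(\tau,u)=0.\tag{3.7}$$

Away from $\tau$ the sums are locally finite. The second derivatives of the functions $\varepsilon_\ell(t-\tau_\ell)\chi_\ell(t)$ are bounded by $3\kappa$ and have disjoint supports. Thus $\phi''$ and $f_2''$ lie within $6\kappa$ of one.

Next we differentiate twice in a direction $(\dot t,\dot u,\dot v)$, at a point of $\Omega$ with $t\ne\tau$. The function $\sigma=\varepsilon_\ell\rho_\ell$ satisfies $|\sigma'|\le\kappa$ and $|(\sigma^2)''|\le4\kappa^2$. The second derivative of the $\ell$th term of $W$ is

$$(\sigma^2)''\|u-a_\ell\|^2\dot t^2+8\sigma\sigma'\langle u-a_\ell,\dot u\rangle\dot t+2\sigma^2\|\dot u\|^2.$$

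Since $\|u-a_\ell\|\le5$, the first two terms together are bounded in absolute value by

$$100\kappa^2\dot t^2+40\kappa|\dot t|\,\sigma\|\dot u\|\le500\kappa^2\dot t^2+\sigma^2\|\dot u\|^2.$$

Put $\mu(t)=\sum_\ell\varepsilon_\ell^2\rho_\ell(t)^2\in(0,\kappa^2]$. At most two indices contribute, so

$$\big|\ddot W-2\mu\|\dot u\|^2\big|\le\kappa\dot t^2+\mu\|\dot u\|^2.$$

The second derivative of $\frac12(v-T)^2$ is $(\dot v-\dot T)^2-(v-T)\ddot T$. For a tilt, $\ddot T$ vanishes unless $t\in I_N\setminus I_{N+1}$. On that set $\rho_{N-1}+\rho_N=1$, and hence $\mu\ge\varepsilon_N^2/2$. Since $|v-T|\le5$, we have there

$$|(v-T)\ddot T|\le25\kappa^2\dot t^2+10\kappa|\dot t|\,\varepsilon_N\|\dot u\|\le125\kappa^2\dot t^2+\tfrac12\mu\|\dot u\|^2.$$

Adding these estimates and using $\|\nabla T\|\le6\kappa^2$, we obtain

$$\tfrac12\dot t^2+\tfrac12\mu\|\dot u\|^2+(\dot v-\dot T)^2\le\ddot f_1\le3(\dot t^2+\|\dot u\|^2+\dot v^2).$$

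The gradients are continuous across $t=\tau$ and $s=\tau$, so the assertions on convexity and smoothness follow.

Finally, (3.7) and $W\ge0$ give

$$L(x,\eta)\ge\phi(\tau)+f_2(\tau)+\tfrac14(t-\tau)^2+\tfrac14(s-\tau)^2+\tfrac12(v-T(t,u))^2.$$

The points in (3.5) are feasible and have objective value $\phi(\tau)+f_2(\tau)$. Hence they are exactly the solutions, and $\eta$ is a multiplier. Comparing $x$ with $(\tau,u,T(\tau,u),\tau)$ gives

$$\operatorname{dist}(x,X^*)^2\le(1+72\kappa^4)(t-\tau)^2+(s-\tau)^2+2(v-T(t,u))^2,$$

which proves (3.6). □

We use two choices of the parameters.

*The geometric family.* Take $\beta_\ell(t)=\beta(4^\ell t)$ for a fixed cutoff function $\beta$, and $\varepsilon_\ell=4^{-\ell-\nu}$. Then (3.2) holds for a sufficiently large integer $\nu$, which we fix.

*The smooth family.* Let $\mathcal C_M$ be non-quasianalytic. Obtain each $\beta_\ell$ by convolving the characteristic function of an interval with a mollifier satisfying (2.3). By the Leibniz rule and $M_iM_{i'}\le M_{i+i'}$, the derivatives of the $\ell$th terms in (3.3) are bounded by $\varepsilon_\ell A_\ell3^{|\alpha|}M_{|\alpha|}$. Here $A_\ell$ depends only on $M$, $\beta_\ell$ and $\beta_{\ell+1}$. Choose the $\varepsilon_\ell$ to satisfy both (3.2) and $\varepsilon_\ell A_\ell\le2^{-\ell}$. Then $f_1$ and $f_2$ are of class $\mathcal C_M$.

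Problem (P) requires $f_1$ to be convex on the whole space. Take a mollifier supported in the ball of radius $1/4$, of class $\mathcal C_M$ in the smooth case. Let $\Gamma$ be its convolution with the characteristic function of the ball of radius $7/2$, and $\Psi$ its convolution with $\max\{0,\|x_1\|^2-6\}$. The function $\Psi$ is convex, vanishes for $\|x_1\|\le2$, and has Hessian $2I$ for $\|x_1\|\ge3$. The function $\Gamma f_1$ has a Lipschitz gradient and equals $f_1$ for $\|x_1\|\le13/4$. Thus $\Gamma f_1+C\Psi$ is convex for large $C$, and it agrees with $f_1$ near $X_1$. We use it as the objective function. It belongs to $\mathcal C_M$ in the smooth case, and no answer is affected.

Now let us turn to the information carried by an answer. Its *depth* is the least $\ell\ge1$ such that its coordinate $t$ or $s$ lies outside $I_\ell$. The depth is infinite if that coordinate equals $\tau$.

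**Lemma 3.2** *Suppose that the answer to a subproblem for $\mathrm P(\omega,a)$ has depth at most $\ell<\infty$. Then the minimizer is unique, and the same subproblem has the same answer for*

*(a) every problem in the family with the same $\omega_1,\dots,\omega_\ell$ and $a_0,\dots,a_{\ell-1}$ that is untilted or is tilted at a level $N\ge\ell$;*

*(b) every tilt of $\mathrm P(\omega,a)$, provided that the subproblem is a resource subproblem.*

**Proof.** The function $f_j$ is affine on any segment of minimizers of (2.1). By Lemma 3.1, a minimizer of finite depth is therefore unique, for any problem in the family.

In case (a), the two objective functions coincide wherever $t$ or $s$ lies outside $I_\ell$. The given minimizer is thus a local minimizer for the second problem, and hence its unique minimizer.

In case (b), only $j=1$ needs proof, and then $\psi$ depends on $t$ alone. The two functions $f_1$ coincide for $t\notin I_N$. For $t\in I_N$, only labels with index at least $N-1$ occur in $W$, and they all equal $b$. Both functions then have minimum $\phi(t)$ over $(u,v)$, attained at $(b,0)$, and only there if $t\ne\tau$. At that point $v=T=0$, so their gradients also agree. Hence the two subproblems have the same optimal value, and the given minimizer attains it in both. Uniqueness completes the proof. □

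From now on the digits are independent and uniformly distributed, and independent of the seed. For a method run on $\mathrm P(\omega,a)$, let $D_k$ be the largest depth among its first $k$ answers, with $D_0=0$.

Fix the seed and the labels. By Lemma 3.2(a), the event $D_k=\ell$ is determined by $\omega_1,\dots,\omega_\ell$. On this event those digits also determine the first $k$ outputs and the next subproblem. In particular, the events used below are jointly measurable in $\omega$ and the seed.

**Lemma 3.3** *For every method and every label sequence, all $D_k$ are finite with probability one. For the geometric family there is a positive integer $\lambda$, depending only on $\nu$, such that*

$$\Pr(D_k>\lambda k)\le2^{-k},\qquad k\ge1.\tag{3.8}$$

**Proof.** Fix the seed. We claim that, for positive integers $h$ and $J$,

$$\Pr(D_{k+1}>J\mid D_k=\ell)\le2^{1-h}\quad\text{whenever}\quad24\delta_J\le\varepsilon_{\ell+h}.\tag{3.9}$$

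The condition implies $J>\ell$. Fix digits $\omega_1,\dots,\omega_\ell$ for which $D_k=\ell$. This fixes the next subproblem $(j,\psi)$. Call a continuation of the digits *deep* if the answer to that subproblem has depth greater than $J$.

Consider two deep continuations, with minimizers $x_j$ and $\bar x_j$, and mark the data of the second by bars. Optimality gives

$$\langle\nabla f_j(x_j),\bar x_j-x_j\rangle+\psi(\bar x_j)-\psi(x_j)\ge0.$$

Adding the symmetric inequality eliminates $\psi$:

$$\langle\nabla f_j(x_j)-\nabla\bar f_j(\bar x_j),x_j-\bar x_j\rangle\le0.\tag{3.10}$$

Suppose that $j=1$. Since $t\in I_J$, Lemma 3.1 and (3.7) show that, at $x_1$,

$$|t-\tau|\le2\delta_J,\qquad|\partial_tf_1+\eta|\le6\delta_J,\qquad\|\nabla_uf_1\|\le4\varepsilon_{J-1}^2\le\delta_J^2,\qquad\partial_vf_1=v.$$

The same holds with bars. Thus (3.10) yields

$$(\partial_tf_1(x_1)-\partial_t\bar f_1(\bar x_1))(t-\bar t)\le4\delta_J^2.$$

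If both $\tau-\bar\tau\ge16\delta_J$ and $\bar\eta-\eta\ge16\delta_J$, the left-hand side would be at least $48\delta_J^2$. These two inequalities are therefore incompatible. For $j=2$, the bound $|f_2'(s)-\eta|\le6\delta_J$ shows in the same way that $\tau-\bar\tau\ge16\delta_J$ and $\eta-\bar\eta\ge16\delta_J$ are incompatible.

Read $\xi_{\ell+1}\cdots\xi_{\ell+h}$ and $\zeta_{\ell+1}\cdots\zeta_{\ell+h}$ as binary integers. They select a uniformly distributed cell of a $2^h\times2^h$ grid. A larger first integer makes $\tau$ larger by at least $\frac23\varepsilon_{\ell+h}\ge16\delta_J$, whatever the later digits are. The second integer acts likewise on $\eta$. Consequently, deep continuations occupy at most one cell of each antidiagonal if $j=1$, and at most one cell of each diagonal if $j=2$. They occupy fewer than $2^{h+1}$ of the $4^h$ cells, which proves (3.9).

Letting $h\to\infty$ shows by induction that each $D_k$ is almost surely finite.

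For the geometric family we may take $J=\ell+h+\nu+3$ in (3.9). It follows that

$$E\big[2^{(D_{k+1}-D_k)/2}\mid D_k\big]\le C$$

with $C$ depending only on $\nu$. Hence $E[2^{D_k/2}]\le C^k$, and Markov's inequality gives (3.8). □

## 4. Lower Bounds

We first show that convergence to the solution set cannot be strengthened to convergence to a solution. All the problems constructed above satisfy the assumption of [5], Slater's condition, and the growth condition (3.6) with the same constant.

**Theorem 4.1** *Let $\mathcal C_M$ be non-quasianalytic. Suppose that, on each problem of the corresponding smooth family, a method has the following properties with probability one:*

*(i) all but finitely many of its subproblems are resource subproblems;*

*(ii) $\operatorname{dist}(x^{(k)},X^*)\to0$.*

*Then the family contains a problem, with $X^*$ congruent to $K$, on which the following holds with probability one: every subproblem chosen has a unique minimizer, and every point of $X^*$ is a limit point of $\{x^{(k)}\}$. One problem can be chosen to serve for any given countable collection of such methods.*

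In particular, no method satisfying (i) converges almost surely to a solution on every problem of the family.

**Proof.** We first show that, if the labels are eventually equal to $b$, then the run on $\mathrm P(\omega,a)$ satisfies

$$x^{(k)}\to(\tau,b,0,\tau)\quad\text{with probability one.}\tag{4.1}$$

By Lemma 3.3, for almost every $\omega$ all depths are finite for almost every seed. Fix such an $\omega$. The problem has only countably many tilts. Hence, for almost every seed, (i) and (ii) hold on the problem and on all its tilts, and all depths on $\mathrm P(\omega,a)$ are finite. Fix such a seed.

Choose $N$ so large that $a_\ell=b$ for $\ell\ge N-1$, and that the finitely many non-resource subproblems of the run on $\mathrm P(\omega,a)$ have answers of depth at most $N$. By Lemma 3.2 and induction on $k$, the method has the same run on every tilt at level $N$.

Let $\tilde X^*$ be the solution set of the tilt (3.4). By (3.5), we have $v=0$ on $X^*$ and $v=\varepsilon_N^2\langle e,u-b\rangle$ on $\tilde X^*$. Every point $x=(t,u,v,s)$ therefore satisfies

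$$\varepsilon_N^2|\langle e,u-b\rangle|\le\operatorname{dist}(x,X^*)+2\operatorname{dist}(x,\tilde X^*).\tag{4.2}$$

Along the common run both distances tend to zero. Since $e$ is any coordinate vector, $u^{(k)}\to b$, and (4.1) follows.

Now choose a sequence $b^1,b^2,\dots$ in $K$ having every point of $K$ as a limit point. We define integers $0=\ell_0<\ell_1<\cdots$ and $0=k_0<k_1<\cdots$ recursively, and set

$$a_\ell=b^i\quad\text{for}\quad\ell_{i-1}\le\ell<\ell_i.\tag{4.3}$$

Suppose that $\ell_{i-1}$ and $k_{i-1}$ have been chosen. Let $a^i$ be the label sequence that agrees with (4.3) below $\ell_{i-1}$ and equals $b^i$ from $\ell_{i-1}$ on. By (4.1) and Lemma 3.3, we can choose first $k_i$ and then $\ell_i$ so that the run on $\mathrm P(\omega,a^i)$ satisfies

$$\|x^{(k_i)}-(\tau,b^i,0,\tau)\|\le1/i\quad\text{and}\quad D_{k_i}\le\ell_i\tag{4.4}$$

with probability at least $1-2^{-i}$.

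The final sequence $a$ agrees with $a^i$ below $\ell_i$. By Lemma 3.2(a), whenever (4.4) holds for $\mathrm P(\omega,a^i)$, it also holds for $\mathrm P(\omega,a)$. The Borel–Cantelli lemma shows that, almost surely, the run on $\mathrm P(\omega,a)$ satisfies (4.4) for all large $i$. Every point $(\tau,b,0,\tau)$ with $b\in K$ is then a limit point. All minimizers are unique by Lemmas 3.2 and 3.3. By Fubini's theorem, almost every $\omega$ gives the required problem.

For countably many methods, assign each index $i$ to one of them, in such a way that the points $b^i$ assigned to each method have every point of $K$ as a limit point. Impose (4.4) on the method assigned to $i$, and argue as before. □

We next ask how far the iterates must travel when the distance to $X^*$ has to decrease at a given rate. Let $K=[-1,1]$. Let $\mathcal Q$ be the class of *all* convex problems of the form (3.1) whose objective functions have 3-Lipschitz gradients on $X_j$ and which satisfy (3.6) for some multiplier $\eta\in[1,2]$. This class contains the geometric family.

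A method has *accuracy* $\{\Delta_k\}$ if $E[\operatorname{dist}(x^{(k)},X^*)]\le\Delta_k$ for all $k\ge1$ and all problems in $\mathcal Q$. Its path length is

$$\Lambda_k=\sum_{i=1}^{k-1}\|x^{(i+1)}-x^{(i)}\|.$$

As usual, $\log^*k$ is the number of times the logarithm must be applied to $k$ to obtain a value at most one.

**Theorem 4.2** *Let $A>0$, $0<q<1$ and $\gamma>0$.*

*(a) If a resource method has accuracy $\Delta_k=Aq^k$, there is a problem in $\mathcal Q$ on which, with probability one, $\Lambda_k\ge c_0\log k$ for all large $k$. For accuracy $\Delta_k=Ak^{-\gamma}$ the same holds with $\log^*k$ in place of $\log k$. The constant $c_0>0$ depends only on $A$ and on $q$ or $\gamma$.*

*(b) Suppose that $q>2^{-1/2}$ and that $A$ is sufficiently large. Then deterministic resource methods attain these two accuracies with $\Lambda_k=O(\log k)$ and $\Lambda_k=O(\log^*k)$, respectively, uniformly on $\mathcal Q$.*

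*(c) A deterministic method that also uses proximal subproblems attains accuracy $O(2^{-k/4})$ with $\Lambda_k=O(1)$, uniformly on $\mathcal Q$.*

**Proof.** (a) We use the geometric family. Put $k_0=1$, $\ell_0=0$ and $b^i=(-1)^i$. For $i\ge1$, let $k_i$ be the least integer greater than $k_{i-1}$ such that

$$\Delta_{k_i}\le2^{-k_{i-1}}\varepsilon_{\ell_{i-1}+1}^2,\tag{4.5}$$

and let $\ell_i=\lambda k_i$. Define $a$ and $a^i$ as in the preceding proof. These labels depend on $\{\Delta_k\}$, but not on the method.

By Lemmas 3.2(b) and 3.3, the runs on $\mathrm P(\omega,a^i)$ and on its tilt at level $\ell_{i-1}+1$ coincide almost surely. Both problems belong to $\mathcal Q$. Taking expectations in (4.2) and using (4.5), we get

$$E|u^{(k_i)}-b^i|\le3\cdot2^{-k_{i-1}}.$$

Together with (3.8), this shows that

$$|u^{(k_i)}-b^i|\le\tfrac12\quad\text{and}\quad D_{k_i}\le\ell_i$$

hold with probability at least $1-7\cdot2^{-k_{i-1}}$.

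Lemma 3.2(a) transfers this event to $\mathrm P(\omega,a)$. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $\omega$ it occurs almost surely for all large $i$. Since the $b^i$ alternate between $-1$ and $1$, we then have $\Lambda_{k_i}\ge i/2$ for all large $i$.

The right-hand side of (4.5) is at least $\exp(-Ck_{i-1})$ for an absolute constant $C$. Hence $k_i\le C'k_{i-1}$ if $\Delta_k=Aq^k$, and $k_i\le\exp(C'k_{i-1})$ if $\Delta_k=Ak^{-\gamma}$. For large $k$, the number of indices $i$ with $k_i\le k$ is thus at least a constant times $\log k$ or $\log^*k$, respectively.

(b) Let $x(y)$ minimize $L(\cdot,y)$ over $X$. Finding it takes two resource subproblems. The function $c(x)=t-s$ vanishes on $X^*$ because $\eta>0$, and so $L(x(y),y)\le f^*$. Writing $d=\operatorname{dist}(x(y),X^*)$, we obtain from (3.6)

$$\tfrac15d^2\le(\eta-y)c(x(y))\le\sqrt2\,|\eta-y|\,d.$$

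Thus $d\le8|\eta-y|$. If $c(x(y))=0$, then $x(y)$ is a solution. Otherwise $d>0$, and $c(x(y))$ has the sign of $\eta-y$. Bisection on $[1,2]$ therefore either finds a solution or produces prices with $|y_i-\eta|\le2^{-i}$. After $k$ steps it knows a point of $X$ within $12\cdot2^{-k/2}$ of $X^*$.

Take $A\ge12$ so large that $\Delta_k\ge12\cdot2^{-k/2}$ for all $k$. Update the output to the current bisection point only at steps $1=k_0<k_1<\cdots$, where $k_{i+1}$ is the first $k$ with $\Delta_k<12\cdot2^{-k_i/2}$. This method has the required accuracy. In the two cases,

$$k_{i+1}>\frac{\log2}{2\log(1/q)}\,k_i\qquad\text{and}\qquad k_{i+1}>2^{k_i/(2\gamma)}.$$

So there are $O(\log k)$ or $O(\log^*k)$ updates by step $k$. Each has length at most $\operatorname{diam}X=4$.

(c) Run the same bisection. If it finds a solution, move there and stay. Otherwise, starting from any $w_0\in X$, compute and output after its $i$th round

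$$w_i=\arg\min_{x\in X}\{L(x,y_i)+\tfrac1{80}\|x-w_{i-1}\|^2\}.$$

This takes two more steps per round. Let $\bar w$ be the minimizer with $\eta$ in place of $y_i$. Strong convexity gives $\|w_i-\bar w\|\le40\sqrt2\cdot2^{-i}$.

Put $d_i=\operatorname{dist}(w_i,X^*)$. Comparing $\bar w$ with the solution nearest to $w_{i-1}$ and using (3.6), we have

$$\tfrac15\operatorname{dist}(\bar w,X^*)^2+\tfrac1{80}\|\bar w-w_{i-1}\|^2\le\tfrac1{80}d_{i-1}^2.$$

Consequently $d_i\le d_{i-1}/4+57\cdot2^{-i}$ and $\|w_i-w_{i-1}\|\le d_{i-1}+57\cdot2^{-i}$. Both quantities are $O(2^{-i})$, which proves (c). □

## 5. Discussion

Theorem 4.1 identifies the role of the proximal term that distinguishes Spingarn's method from (2.2). That term obtains information about the subsystems that no processing of resource subproblems can supply. The word "finitely" in condition (i) cannot be weakened to a sparsity condition, since Spingarn's method converges even when its steps are separated by arbitrarily long idle periods.

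The same obstruction applies to the ordinary method of multipliers, to which (2.2) reduces when $n=1$. In this case hard quotas must be excluded, since one such subproblem would solve (P). Delete subsystem 2 from (3.1), use the constraint $t\le0$, and set all $\xi_\ell=0$, so that $\tau=0$. Lemmas 3.1 and 3.2 remain valid with $s$ omitted.

Consider resource methods whose functions $\psi(t)$ are real-valued and differentiable. An answer with $t=0$ requires $\eta=\psi'(0)$, which has probability zero given any finite number of digits. By induction all depths are almost surely finite, and this is all that the proof of Theorem 4.1 needs from Lemma 3.3. The conclusion of that theorem thus holds for every such method satisfying (ii), whatever its rules for updating penalties and averaging iterates.

Finally, the smoothness in Theorem 4.1 cannot be increased. The reason is the classical lower semicontinuity of systems of weakly analytic convex inequalities [1]. We include the argument for completeness.

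**Proposition 5.1** *Suppose that (D) has a solution and that $X^*$ is nonempty and bounded. Let $\mathcal C_M$ be quasianalytic. Suppose that the $f_j$ and $c_{ij}$ belong to $\mathcal C_M$, and that each $X_j$ is defined by finitely many inequalities whose functions are convex on $R^{d_j}$ and belong to $\mathcal C_M$. Then (2.2), with least-norm minimizers, generates a sequence $\{x^{(k)}\}$ that converges to a solution of (P).*

**Proof.** By [5, Theorem 3.1 and (3.13)–(3.15)], the sequences $\{y^{(k)}\}$ and $\{p_j^{(k)}\}$ converge, while $\{x^{(k)}\}$ is bounded and has all its limit points in $X^*$.

Fix $j$. The components of $Z_j^{(k)}$ are convex and nonnegative, and the squared norm is strictly convex. Hence $Z_j^{(k)}$, and with it $f_j$, is constant on the set of minimizers in (2.2). Moreover, $Z_j^{(k)}(x_j)\le z_j^{(k+1)}$ is equivalent to $c_j(x_j)\le-p_j^{(k+1)}$. The set from which $x_j^{(k)}$ is selected is therefore

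$$S_k=\{x_j\in X_j\mid f_j(x_j)\le f_j(x_j^{(k)}),\ c_j(x_j)\le-p_j^{(k)}\}.$$

Every limit point of $\{x_j^{(k)}\}$ solves the limiting subproblem, on whose solution set $f_j$ is again constant. So $f_j(x_j^{(k)})$ converges. We may thus write $S_k=\{x_j\mid g_i(x_j)\le b_i^{(k)}\text{ for all }i\}$, with finitely many convex $g_i\in\mathcal C_M$ and $b^{(k)}\to b$. Let $S$ be the corresponding set for $b$.

Suppose that $x_j^{(k)}\to\bar x$ along a subsequence, so that $\bar x\in S$. Let $\bar x+w\in S$ and $0<\theta<1$. For each $i$ there are two cases.

- If $g_i(\bar x+\theta w)<b_i$, then $g_i(x_j^{(k)}+\theta w)\le b_i^{(k)}$ far along the subsequence.
- If $g_i(\bar x+\theta w)=b_i$, convexity makes $g_i$ constant on $[\bar x,\bar x+w]$. By quasianalyticity it is constant on $\bar x+Rw$, and hence on every parallel line [12, Corollary 8.6.1]. The same inequality follows.

Thus $x_j^{(k)}+\theta w\in S_k$ far along the subsequence. The least-norm rule gives $\|\bar x\|\le\|\bar x+\theta w\|$. Letting $\theta\to1$, we see that $\bar x$ is the least-norm point of $S$, so the limit point is unique. □

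Consider, then, the convex problems with data in $\mathcal C_M$ and bounded polyhedral sets $X_j$ for which (P) and (D) have solutions. By Theorem 4.1 with $K=[-1,1]$ and Proposition 5.1, a resource method that converges to a solution on all of them exists if and only if $\sum_iM_i/M_{i+1}=\infty$. Whenever one exists, Fukushima's algorithm with least-norm minimizers is such a method.
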